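# A short proof of the rank condition for the Oja-flow low-rank Kalman filter for sampled linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tsuzuki and Ohki proposed a low-rank Kalman filter for linear time-invariant continuous-time systems observed at equally spaced times. They assumed that the sampled system is reachable and observable, that the measurement noise is nonsingular, and that the Oja flow rests in its stable equilibrium set. They showed that the steady-state filter is then stable if and only if its rank is at least the number of eigenvalues of the system matrix in the closed right half-plane. Their proof quotes the stabilization theorem for the algebraic Riccati equation. This paper gives a short proof, under the same assumptions, that quotes no Riccati theory. The steady-state gain is obtained from a decreasing sequence of inverse matrices, and one matrix inequality then yields both directions of the theorem.

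**Keywords:** Kalman filter, low-rank approximation, Oja flow, Riccati equation

## 1. INTRODUCTION

In high dimensions, the main cost of the Kalman filter [1] is the propagation of its covariance matrix. Low-rank filters reduce this cost by propagating the covariance only on a small subspace. In the filters of Bonnabel and Sepulchre [2] and of Yamada and Ohki [3], the Oja flow [4] selects the subspace. Tsuzuki and Ohki studied the required rank in continuous time [5] and for sampled measurements [6]. Later work treats the global convergence of the flow [7] and time-varying systems [8].

The main theorem of [6] concerns a reachable and observable sampled system, with the flow at a stable equilibrium. It states that the steady-state filter is stable exactly when its rank is at least the number of unstable eigenvalues. The only proof we know is the one in [6], which follows the scheme of [5]. It transfers reachability and observability to a reduced system, applies the Riccati stabilization theorem [9, Sec. 7.3], and computes the closed-loop spectrum. Most of the difficulty lies in the quoted theorem. Its textbook proof [10, Ch. 4] needs a stabilizing gain in advance, in order to bound an increasing sequence of Riccati iterates.

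Two observations remove this difficulty. First, sampling makes the state transition matrix invertible and, under reachability, makes the process noise positive definite. Second, the *inverses* of the Riccati iterates decrease, so they converge without any estimate. The kernel of their limit is an unobservable subspace and is therefore zero.

Under the assumptions of [6], this paper provides: (1) a direct construction of the steady-state gain (Proposition 1); (2) a proof of the rank condition from a single inequality (Theorem 1); and (3) the same rank condition for bounded mean square error when the time-varying gains are used (Corollary 1).

The theorem is due to Tsuzuki and Ohki, and the individual tools are classical. Monotone iteration, the information form, and the left-eigenvector test for stability appear in [10]; see also [11]. The scaling estimate in Proposition 1 is Krasnosel'skii's argument for concave operators [12], which is related to Bougerol's contraction approach [13]. Partial pole assignment [14] rests on the fact that a gain confined to an invariant subspace leaves the other eigenvalues unchanged. A recent alternative proof of Riccati solvability [15] uses nonlinear Perron–Frobenius theory and also relies on a stabilizing gain. What we offer is an arrangement of the classical tools that makes the whole proof short.

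Section 2 recalls the setting, Section 3 contains the proofs, Section 4 gives two examples, and Section 5 concludes.

**Notation** We write $X^\top$ and $X^\dagger$ for the transpose and the conjugate transpose. For symmetric matrices, $X\le Y$ ($X<Y$) means that $Y-X$ is positive semidefinite (definite). We use freely that inversion reverses this order on positive definite matrices and that bounded monotone sequences converge. We put $\mathrm{St}(r,n):=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are listed with multiplicity, in order of nonincreasing real part. An eigenvalue is *Hurwitz unstable* if its real part is nonnegative. A matrix is *Schur stable* if all its eigenvalues have modulus less than one.

## 2. PREVIOUS WORK

### 2.1. Sampled system

Consider
$$
\dot x(t)=Ax(t)+Gw(t),\qquad y[k]=Cx(kh)+Hv[k],
$$
with $x(t)\in\mathbb R^n$, $h>0$, and $M:=HH^\top>0$. Here $w$ and $v$ are standard white Gaussian noises, $x(0)$ has finite second moments, and the three are independent. The samples $x[k]:=x(kh)$ have the law of the solution of $x[k+1]=A_dx[k]+G_dw_d[k]$, where $w_d$ is standard white Gaussian noise and
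$$
A_d:=e^{Ah},\qquad G_d:=\Big(\int_0^h e^{A\tau}GG^\top e^{A^\top\tau}\,d\tau\Big)^{1/2}. \tag{1}
$$
The pair $(A_d,G_d)$ is *reachable* if $\xi^\top A_d^kG_d=0$ for all $k\ge0$ implies $\xi=0$. The pair $(C,A_d)$ is *observable* if $CA_d^k\xi=0$ for all $k\ge 0$ implies $\xi=0$.

### 2.2. Oja flow

Let $\Psi=[\psi_1,\dots,\psi_n]$ be a Jordan basis of $A$, so that $\Psi^{-1}A\Psi$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. As in [6], let $1\le r<n$ satisfy $\mathrm{Re}\,\lambda_r>\mathrm{Re}\,\lambda_{r+1}$, and define
$$
\mathcal U:=\{[\psi_1,\dots,\psi_r]K\in\mathrm{St}(r,n)\mid K\in\mathbb C^{r\times r}\}.
$$
This is the stable equilibrium set of the Oja flow $\varepsilon\dot U=(I_n-UU^\top)AU$ [5]. Following [6, Sec. 3.2], we fix $U\in\mathcal U$ throughout. Only the definition of $\mathcal U$ is used below.

The matrix $\Psi^{-1}A_d\Psi$ is upper triangular with diagonal entries $e^{\lambda_ih}$. Its first $r$ columns show that the range of $U$ is $A_d$-invariant, that is,
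$$
A_dU=UA_U,\qquad A_U:=U^\top A_dU. \tag{2}
$$
Since $A_d$ is invertible, so is $A_U$. The last $n-r$ rows of $\Psi^{-1}$ form a basis of
$$
\mathcal N:=\{z\in\mathbb C^{1\times n}\mid zU=0\}.
$$
Hence the same triangular form shows that
$$
z\mapsto zA_d\ \text{ maps $\mathcal N$ into itself, with eigenvalues } e^{\lambda_{r+1}h},\dots,e^{\lambda_nh}. \tag{3}
$$

### 2.3. Low-rank Kalman filter

Put $C_U:=CU$ and $Q:=U^\top G_d^2U$. For an $r\times r$ matrix $X>0$, define
$$
F(X):=XC_U^\top(C_UXC_U^\top+M)^{-1},\qquad
f(X):=A_U\big(I_r-F(X)C_U\big)XA_U^\top+Q .
$$
The filter of [6] starts from a deterministic $\tilde x_0$ and any $\tilde R_0>0$. Its one-step predictions are
$$
\tilde x_{k+1}=A_d\big(\tilde x_k+UF(\tilde R_k)(y[k]-C\tilde x_k)\big),\qquad \tilde R_{k+1}=f(\tilde R_k). \tag{4}
$$
The steady-state gain is $\tilde F:=F(\tilde R)$, where $\tilde R>0$ solves $f(\tilde R)=\tilde R$.

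We work with the information form of $f$. Let $S:=C_U^\top M^{-1}C_U\geq 0$. Multiplying $F(X)(M+C_UXC_U^\top)=XC_U^\top$ on the right by $M^{-1}C_U$ gives $F(X)C_U(I_r+XS)=XS$. Thus $I_r-F(X)C_U=(I_r+XS)^{-1}$, and
$$
\big(I_r-F(X)C_U\big)X=(X^{-1}+S)^{-1},\qquad
f(X)=A_U(X^{-1}+S)^{-1}A_U^\top+Q. \tag{5}
$$
In particular, $f$ is continuous and order preserving, and $f(X)\ge Q$.

## 3. MAIN RESULTS

### 3.1. Steady-state gain

Reachability enters only through the following lemma.

**Lemma 1:** If $(A_d,G_d)$ is reachable, then $G_d>0$, and hence $Q>0$.

**Proof:** By (1), for $\xi\in\mathbb R^n$ and $k\ge0$,
$$
\|\xi^\top A_d^kG_d\|^2=\int_{kh}^{(k+1)h}\|\xi^\top e^{At}G\|^2\,dt .
$$
If $\xi^\top G_d=0$, the analytic function $\xi^\top e^{At}G$ vanishes on $[0,h]$, hence everywhere. Then $\xi^\top A_d^kG_d=0$ for all $k$, so $\xi=0$. ∎

Next, we show that the steady-state gain is well defined. This is the only place where observability is used.

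**Proposition 1:** If $(A_d,G_d,C)$ is reachable and observable, then $f$ has a unique fixed point $\tilde R>0$, and $\tilde R_k\to\tilde R$ for every $\tilde R_0>0$.

**Proof:** *Existence.* Let $X_0:=Q>0$ and $X_{k+1}:=f(X_k)$. Since $X_1\ge X_0$ and $f$ preserves order, $X_k$ is nondecreasing. Therefore $Y_k:=X_k^{-1}$ decreases to some $Y\ge0$. By (5),
$$
X_{k+1}-Q=A_U(Y_k+S)^{-1}A_U^\top .
$$
Multiply by $(Y_k+S)A_U^{-1}$ on the left and by $Y_{k+1}$ on the right, and let $k\to\infty$. This gives
$$
(Y+S)A_U^{-1}(I_r-QY)=A_U^\top Y. \tag{6}
$$
If $Y\xi=0$, then (6) gives $(Y+S)A_U^{-1}\xi=0$. Because $Y,S\ge 0$ and $\ker S=\ker C_U$, we obtain
$$
A_U^{-1}\ker Y\subset\ker Y\cap\ker C_U .
$$
Comparing dimensions shows that $\ker Y$ is $A_U$-invariant and lies in $\ker C_U$. By (2), every $\xi\in\ker Y$ then satisfies $CA_d^kU\xi=C_UA_U^k\xi=0$ for all $k\geq0$. Observability gives $U\xi=0$, so $\xi=0$. Thus $Y>0$, and $X_k\to\tilde R:=Y^{-1}$, which is a fixed point by continuity.

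*Convergence and uniqueness.* Since $Q>0$, there is $\theta\in(0,1)$ with $\tilde R-Q\le\theta\tilde R$. For $c\ge0$, using $S\ge S/(1+c)$ in (5) gives
$$
f\big((1+c)\tilde R\big)\le(1+c)(\tilde R-Q)+Q\le(1+\theta c)\tilde R .
$$
Choose $c\geq0$ with $\tilde R_0\le(1+c)\tilde R$. Since $\tilde R_1\ge Q=X_0$, induction yields
$$
X_{k-1}\le\tilde R_k\le(1+\theta^kc)\tilde R,\qquad k\ge1 .
$$
Hence $\tilde R_k\to\tilde R$. Taking $\tilde R_0$ to be any positive definite fixed point proves uniqueness. ∎

### 3.2. Stability of the filter

We now prove the main theorem of [6].

**Theorem 1 ([6, Thm. 1]):** In the setting of Section 2, let $(A_d,G_d,C)$ be reachable and observable, and let $A$ have $r'$ Hurwitz unstable eigenvalues. Then
$$
\Phi:=A_d(I_n-U\tilde FC)
$$
is Schur stable if and only if $r\ge r'$.

**Proof:** Put $W:=(\tilde R^{-1}+S)^{-1}$ and $\Gamma:=A_UW\tilde R^{-1}$. By (2) and (5), $\Phi U=U\Gamma$. Since $\tilde R^{-1}\le W^{-1}$ and $Q>0$,
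$$
\Gamma\tilde R\Gamma^\top=A_UW\tilde R^{-1}WA_U^\top\le A_UWA_U^\top=\tilde R-Q<\tilde R. \tag{7}
$$
Suppose that $z\Phi=\mu z$ with $|\mu|\ge1$. Then $u:=zU$ satisfies $u\Gamma=\mu u$. If $u\neq0$, (7) gives $|\mu|^2u\tilde Ru^\dagger<u\tilde Ru^\dagger$, which is impossible. Hence $z\in\mathcal N$.

On $\mathcal N$ the gain has no effect: by (2), every $z\in\mathcal N$ satisfies
$$
z\Phi=zA_d-zUA_U\tilde FC=zA_d .
$$
By (3), the eigenvalues of $\Phi$ of modulus at least one are therefore exactly the numbers $e^{\lambda_ih}$ with $i>r$ and $\mathrm{Re}\,\lambda_i\ge0$. There are none if and only if $r\ge r'$. ∎

This completes the proof of the rank condition. We also record its consequence for the filter (4), whose gains vary with time.

**Corollary 1:** Under the assumptions of Theorem 1, the matrices $V_k:=\mathbb E[(x[k]-\tilde x_k)(x[k]-\tilde x_k)^\top]$ are bounded if and only if $r\ge r'$.

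**Proof:** Let $L_k:=UA_UF(\tilde R_k)$ and $\Phi_k:=A_d-L_kC$. From (2) and (4),
$$
V_{k+1}=\Phi_kV_k\Phi_k^\top+G_d^2+L_kML_k^\top .
$$
By Proposition 1, $L_k$ converges and $\Phi_k\to\Phi$.

If $r\ge r'$, the map $V\mapsto\Phi V\Phi^\top$ has spectral radius less than one, so it is a strict contraction in some norm. For large $k$, the maps $V\mapsto\Phi_kV\Phi_k^\top$ are contractions in that norm with a common factor less than one. Hence $V_k$ is bounded.

If $r<r'$, (3) provides a nonzero $z\in\mathcal N$ with $zA_d=\mu z$ and $|\mu|\ge1$. Since $zL_k=0$,
$$
zV_{k+1}z^\dagger\ge zV_kz^\dagger+\|zG_d\|^2 .
$$
By Lemma 1, $zG_d\ne0$, so $V_k$ is unbounded. ∎

### 3.3. Comparison with the earlier proof

The proof in [6] uses four lemmas on the reduced system, an eigenvalue preservation result from [5], a proposition on the closed-loop spectrum, and the quoted Riccati theorem. The triangularization in [5, Prop. 8] shortens the spectral step, but that route still needs the Riccati theorem.

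Here the limit identity (6) and the inequality (7) replace that theorem. No preliminary stabilizing gain, pole placement, or Hautus test is needed, and the eigenvalues of $A_U$ are never identified. The proof of Theorem 1 applies to any positive definite fixed point. The second half of Proposition 1 serves only to show that this fixed point is unique and is reached by the filter.

We also use the hypotheses directly on the sampled system, as the theorem states them. Lemmas 3 and 4 of [6] start instead from the continuous-time system. The distinction matters because sampling can destroy observability, as happens for a harmonic oscillator with one output sampled once per period.

## 4. EXAMPLES

### 4.1. A marginally unstable system

Let
$$
A=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\quad G=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad H=1,\quad U=\begin{bmatrix}1\\0\end{bmatrix}.
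$$
The sampled system is reachable and observable, and $r=r'=1$. Although $U^\top G=0$, we have $Q=\int_0^h(1-e^{-\tau})^2d\tau>0$, as Lemma 1 predicts. Here $f(X)=X/(1+X)+Q$, so
$$
\tilde R=\frac{Q+\sqrt{Q^2+4Q}}2,\qquad
\Phi=\begin{bmatrix}(1+\tilde R)^{-1}&1-e^{-h}\\0&e^{-h}\end{bmatrix}.
$$
This matrix is Schur stable.

### 4.2. Role of sampling

Keep $A_d$, $C$, $H$, and $U$, but replace $G_d$ by $\mathrm{diag}(0,1)$, which is not of the form (1). The system remains reachable and observable, but now $Q=0$. Then $\tilde R_k=\tilde R_0/(1+k\tilde R_0)\to0$, and the limiting error matrix is $A_d$, which has the eigenvalue $1$. Thus the theorem does not extend to arbitrary reachable noise matrices, and our use of (1) in Lemma 1 reflects a real feature of the problem.

## 5. CONCLUSION

We gave a self-contained proof of the rank condition of Tsuzuki and Ohki for reachable and observable sampled systems, with the Oja flow at a stable equilibrium. Reachability makes the reduced noise positive definite. Observability makes the limit of the inverse Riccati iterates nonsingular. One inequality then shows that the unstable modes of the filter are exactly the unstable modes left outside the retained subspace. As in the original theorem, the transient of the Oja flow is not covered.
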